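\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\risk}{\mathfrak{M}_T}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\title{FedSUM-P: Near-Optimal Federated Learning under\\ Every Client Participation Sequence}
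\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best guarantees for Federated Learning (FL) with unrestricted data heterogeneity and arbitrary participation are limited by the client that has been absent the longest. We show that this limitation can be removed when every client objective is smooth. We introduce FedSUM-P, a paced variant of the FedSUM method of You and Pu. Its nonconvex rate replaces both of their delay metrics, $\tau_{\max}$ and $\tau_{\avg}$, by the delay averaged over rounds \emph{and} clients, which can be smaller by a factor of the order of the number $N$ of clients. We also determine the minimax error for \emph{every} participation sequence, up to a factor $\cO(\log N)$. FedSUM-P attains it without advance knowledge of the sequence, while the lower bound holds for all randomized algorithms, including those that know the sequence and use local updates.
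\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that stay with its clients \citep{mcmahan}. Two difficulties interact. Because of \textbf{irregular participation}, the server's information about a client may be many rounds old. Because of \textbf{data heterogeneity}, the other clients cannot stand in for the missing one.

\citet{youpu} address both with the FedSUM family. For $N$ clients with $L$-smooth objectives, $K$ stochastic gradients of variance $\sigma^2$ per participation, and $T$ rounds, their main theorem bounds the average squared gradient norm by
\begin{equation}\label{eq:old}
\cO\left(\sqrt{\frac{(1+\tau_{\avg})L\sigma^2\Delta_f}{NKT}}+\frac{\tau_{\max}(L\Delta_f+F_0)}{T}\right).
\end{equation}
Here $\Delta_f$ is the initial optimality gap and $F_0$ is the mean squared norm of the initial client gradients. The metrics $\tau_{\avg}$ and $\tau_{\max}$ are the average and the maximum, over rounds, of the delay of the \emph{most delayed} client. A single straggler can therefore determine both terms, although it carries only a $1/N$ share of the objective. This raises the question of what a given participation sequence really costs.

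\subsection{Main Results and Contributions}

We keep the assumptions behind \eqref{eq:old} and obtain the following results.
\begin{itemize}
\item \textbf{A Rate Without Worst-Client Delays:} We propose FedSUM-P, which exchanges one vector and one scalar in each direction per participation. It satisfies \eqref{eq:old} with both $1+\tau_{\avg}$ and $\tau_{\max}$ replaced by $1+\bar\tau$, where $\bar\tau$ is the mean delay over clients and rounds (Theorem~\ref{thm:upper}).
\item \textbf{Improvement over Malenia SGD and Ringleader ASGD:} For target accuracy $\varepsilon$, these methods pay for the slowest client $L\Delta_f/\varepsilon$ times. Under periodic participation, FedSUM-P pays for it once. On every sequence, its guarantee in terms of $L$ is at least as good as that of Malenia SGD, up to constants (Corollary~\ref{cor:online}).
\item \textbf{Near-Optimality for Every Sequence:} A scalar recursion, the participation clock, determines the minimax error of each sequence up to a factor $\cO(\log N)$, jointly in $L,\Delta_f,F_0,\sigma,K$ and $T$ (Theorem~\ref{thm:lower}). No algorithm can improve on FedSUM-P by more than this factor on any fixed sequence.
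\end{itemize}

\subsection{Related Works}

\textbf{Arbitrary participation in FL.}
Reusing the latest gradient of each client goes back to incremental aggregated gradient methods \citep{blatt}, and underlies MIFA \citep{gu} and FedSUM. The mean delay $\bar\tau$ already appears in the leading term of the strongly convex bound of \citet{gu}. Their other terms involve maximal delays, and their nonconvex result needs bounded delays and further regularity. \citet{xiang} treat non-stationary random availability under bounded gradient dissimilarity.

\textbf{Optimal methods for heterogeneous workers.}
The strongest competing guarantees come from parallel optimization. Suppose client $i$ reports once every $P_i$ rounds, and let $P_{\max}$ and $\bar P$ be the largest and the mean period. Reading computation times as periods, Malenia SGD \citep{tr} and Ringleader ASGD \citep{ringleader} reach squared gradient norm $\varepsilon$ in
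\begin{equation}\label{eq:malenia}
\cO\left(P_{\max}\frac{L\Delta_f}{\varepsilon}+\bar P\,\frac{L\sigma^2\Delta_f}{NK\varepsilon^2}\right)
\end{equation}
rounds. \citet{tyurin24} extends the analysis of Malenia SGD to arbitrary computation dynamics, with a matching lower bound for zero-respecting algorithms. Recent work continues to use \eqref{eq:malenia} as the benchmark \citep{mahran,tyurin26}. The lower bounds behind it assume only that the \emph{average} objective is $L$-smooth, so one client may be $NL$-smooth. When each client is $L$-smooth, as in \citet{youpu}, we show that the first term of \eqref{eq:malenia} is not optimal.

\textbf{Algorithm design and lower bounds.}
Maximal delays have been removed from the analysis of asynchronous SGD for homogeneous data \citep{cohen,koloskova}. \citet{mishchenko} measure progress on convex problems in epochs during which every worker reports. The closest precedent for our step sizes is \citet{wu}, who cap the sum of the step sizes taken during the current (largest) delay. We cap an average of such sums over clients, and control the resulting error by a maximal inequality. Averaging gradients on each client is also known \citep{fatkhullin}, and our averaging weights are the gains of a scalar Kalman filter \citep{kalman}. Our lower bound builds on the chain functions of \citet{carmon}, on hiding the next link in noise \citep{arjevani}, and on dividing a chain among machines \citep{as}, which \citet{tyurin24} does according to the schedule. We use links of unequal lengths to keep every client $L$-smooth, and high-dimensional Gaussian links to handle arbitrary algorithms.

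\subsection{Problem Setup}

Let $\cN=\{1,\dots,N\}$, and let $\norm{\cdot}$ be the Euclidean norm. Starting from $x^{(0)}$, we seek an approximate stationary point of
\[
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\R^p .
\]

\begin{assumption}[Smoothness]\label{a:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{a:var}
A query of client $i$ at $x$ returns $g_i(x;\xi)$ for a fresh independent sample $\xi$, where $\E g_i(x;\xi)=\nabla f_i(x)$ and $\E\norm{g_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}

Throughout, $\Delta_f$ and $F_0$ are positive numbers such that
\begin{equation}\label{eq:init}
f(x^{(0)})-\inf f\le\Delta_f,\qquad \frac1N\sum_{i=1}^N\|\nabla f_i(x^{(0)})\|^2\le F_0 .
\end{equation}

\section{Arbitrary Client Participation in FL}

In round $t$, the clients in a possibly empty set $\cS_t\subseteq\cN$ are active, and each makes $K$ queries. The sequence $\{\cS_t\}$ is arbitrary. If it is random, we assume that it is independent of the samples and condition on it.

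\subsection{Participation Patterns}

Four patterns serve as examples.

\textbf{Case 1: Uniform Sampling.} The sets $\cS_t$ are independent uniform subsets of size $S$.

\textbf{Case 2: Client-Specific Probabilities.} For all $i$ and $t$, $\Prob(i\in\cS_t\mid\cS_0,\dots,\cS_{t-1})\ge\delta_i>0$. This includes Case 1, with $\delta_i=S/N$.

\textbf{Case 3: Cyclic Participation.} Each epoch of $N/S$ rounds visits all clients, $S$ at a time, in a fixed or reshuffled order.

\textbf{Case 4: Periodic Participation.} Client $i$ is active exactly once in any $P_i$ consecutive rounds.

\subsection{The Mean Delay and the Participation Clock}

Let $a_{i,t}$ be the last round $s\le t$ with $i\in\cS_s$, or $-1$ if there is none. The metrics $\tau_{\max}$ and $\tau_{\avg}$ are the maximum and the average over $t$ of $\max_i(t-a_{i,t})$. The \textbf{mean delay} is
\[
\bar\tau=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N(t-a_{i,t})\ \le\ \tau_{\avg}\ \le\ \tau_{\max}.
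\]
We have $1+\bar\tau\le 2N/S$ in Case 3 and $1+\bar\tau\le\bar P$ in Case 4.

Delays do not record how many samples a client has contributed, so we also need a finer quantity. Fix $B\ge0$ and $D>0$. Let $\phi(c)=Bc/(B+c)$, with $\phi\equiv0$ if $B=0$. The \textbf{participation clock} $\rho_t$ and the \textbf{staleness scores} $c_{i,t}$ start from $\rho_0=0$ and $c_{i,0}=D$, and evolve by
\begin{equation}\label{eq:rec}
c^+_{i,t}=\begin{cases}\phi(c_{i,t}),&i\in\cS_t,\\ c_{i,t},&i\notin\cS_t,\end{cases}
\qquad c_{i,t+1}=c^+_{i,t}+r_t,\qquad \rho_{t+1}=\rho_t+r_t,
\end{equation}
with the increments
\begin{equation}\label{eq:r}
r_t=\max\Big\{0,\ 1-\frac1N\sum_{i=1}^N c^+_{i,t}\Big\}.
\end{equation}

\begin{remark}[Interpretation of the Clock]
A score falls when its client participates and rises with the clock. The clock advances as far as it can without raising the mean score above one. Under full participation with $B=0$ we get $\rho_T=T$, so $\rho_T$ can be read as an effective number of gradient steps.
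\end{remark}

\section{FedSUM-P: Pacing the Server by the Clock}

FedSUM-P is given in Algorithm~\ref{alg}. It retains the uplink of \citet{youpu}: a client sends the change in its stored gradient estimate, and the server maintains the average of all estimates. It departs from their basic variant FedSUM-B in two ways.

\textbf{Paced server steps.} The step size in round $t$ is $r_t/(4L)$. The server slows down when many clients are stale, but it does not wait for any particular client.

\textbf{Score-dependent averaging.} A client with score $c$ gives weight $c/(B+c)$ to its new gradient. With this weight, the same score controls the age, the variance and the initial bias of its estimate (Lemma~\ref{lem:weights}).

Inactive clients do nothing. The stored scalar $m_i$ satisfies $c_{i,t}=\rho_t-m_i$ at the start of round $t$, so the algorithm computes exactly the clock \eqref{eq:rec}--\eqref{eq:r}.

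\begin{algorithm}[htbp]
\caption{FedSUM-P: FL with Paced Updates}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} model $x^{(0)}$; smoothness $L$; batch size $K$; parameters $B\ge0$, $D>0$.
\State Server sets $y^{(-1)}=0$, $\rho_0=0$, $\bar m=-D$, $\hat x=x^{(0)}$. Each client sets $h_i^{(0)}=0$, $m_i=-D$.
\For{$t=0,\dots,T-1$}
\State Send $x^{(t)}$ and $\rho_t$ to the clients in $\cS_t$.
\For{$i\in\cS_t$ in parallel}
\State Compute $g_i^{(t)}=\frac1K\sum_{k=0}^{K-1}g_i(x^{(t)};\xi_i^{(t,k)})$.
\State Set $c_{i,t}=\rho_t-m_i$ and $\beta_i=c_{i,t}/(B+c_{i,t})$ (with $\beta_i=1$ if $B=0$).
\State Set $h_i^{(t+1)}=(1-\beta_i)h_i^{(t)}+\beta_ig_i^{(t)}$ (for $i\notin\cS_t$, $h_i^{(t+1)}=h_i^{(t)}$).
\State Add $\beta_ic_{i,t}$ to $m_i$. Send $h_i^{(t+1)}-h_i^{(t)}$ and $\beta_ic_{i,t}$ to the server.
\EndFor
\State Set $y^{(t)}=y^{(t-1)}+\frac1N\sum_{i\in\cS_t}(h_i^{(t+1)}-h_i^{(t)})$. Add $\frac1N\sum_{i\in\cS_t}\beta_ic_{i,t}$ to $\bar m$.
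\State Set $\rho_{t+1}=\max\{\rho_t,1+\bar m\}$, $r_t=\rho_{t+1}-\rho_t$ and $x^{(t+1)}=x^{(t)}-\frac{r_t}{4L}y^{(t)}$.
\State With probability $r_t/(1+\rho_{t+1})$, replace $\hat x$ by $x^{(t)}$.
\EndFor
\State \textbf{Server} outputs $\hat x$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Results}

We first state the guarantee for FedSUM-P and then the lower bound.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:smooth} and~\ref{a:var} hold, and let the participation sequence be arbitrary. If $\varepsilon>0$ satisfies $\sigma^2\le NKB\varepsilon$ and $F_0\le D\varepsilon$, then the output of FedSUM-P satisfies
\begin{equation}\label{eq:clockrate}
\E\norm{\nabla f(\hat x)}^2\le\frac{10L\Delta_f}{1+\rho_T}+2\varepsilon .
\end{equation}
In particular, the choice $D=\frac{T}{64(1+\bar\tau)}$ and $B=\sqrt{\frac{\sigma^2D}{20NKL\Delta_f}}$ gives
\begin{equation}\label{eq:rate}
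\E\norm{\nabla f(\hat x)}^2\le144\sqrt{\frac{(1+\bar\tau)L\sigma^2\Delta_f}{NKT}}+\frac{640(1+\bar\tau)(L\Delta_f+F_0)}{T}.
\end{equation}
\end{theorem}

\begin{remark}
The step sizes behind \eqref{eq:old} require $\tau_{\max}\ge1$, so \eqref{eq:rate} is never worse in order. If one client has period $N$, all others have period $1$, and $T\ge N$, then $1+\bar\tau\le2$ while $\tau_{\avg}$ and $\tau_{\max}$ are of order $N$. The round complexity then improves by a factor of order $N$. Our numerical constants are larger than those of \citet{youpu}, and our output is sampled in proportion to the step sizes instead of uniformly.
\end{remark}

The tuning in \eqref{eq:rate}, like that of FedSUM, uses a statistic of future delays. This can be avoided. For a target $\varepsilon>0$, set
\begin{equation}\label{eq:tuning}
B=\frac{\sigma^2}{NK\varepsilon},\qquad D=\frac{F_0}{\varepsilon},\qquad T_\varepsilon=\inf\{t\ge0:\ \varepsilon(1+\rho_t)\ge L\Delta_f\}.
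\end{equation}
The server can detect $T_\varepsilon$ online. By \eqref{eq:clockrate}, stopping there gives $\E\norm{\nabla f(\hat x)}^2\le12\varepsilon$.

\begin{corollary}\label{cor:online}
Let $0<\varepsilon\le L\Delta_f$, $U=(L\Delta_f+F_0)/\varepsilon$ and $V=L\sigma^2\Delta_f/(NK\varepsilon^2)$.
\begin{enumerate}
\item[(i)] For any sequence, $T_\varepsilon\le T$ whenever $T\ge(1+\bar\tau)(64U+256V)$.
\item[(ii)] In Cases 1 and 2, $\E T_\varepsilon\le1+3(64U+256V)\cdot\frac1N\sum_i\delta_i^{-1}$.
\item[(iii)] In Case 4, $T_\varepsilon\le\lceil2P_{\max}+\bar P(64L\Delta_f/\varepsilon+256V)\rceil$.
\item[(iv)] Call an interval of rounds complete if each client $i$ is active in it $n_i\ge1$ times and $\frac{\sigma^2}{N^2K}\sum_in_i^{-1}\le\varepsilon/2$. If the first $T$ rounds contain $\lceil2L\Delta_f/\varepsilon\rceil$ disjoint complete intervals, then $T_\varepsilon\le T$.
\end{enumerate}
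\end{corollary}

Part (iii) turns the factor $P_{\max}$ in \eqref{eq:malenia} into an additive term. Part (iv) recovers, up to constants, the guarantee of Malenia SGD for arbitrary dynamics, which uses $\lceil24L\Delta_f/\varepsilon\rceil$ complete intervals \citep[Theorem~6.4]{tyurin24}. These comparisons are under Assumption~\ref{a:smooth}. Malenia SGD may use the smoothness constant of $f$, and can be better when that constant is far below $L$. Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\caption{Order of the number of rounds needed for error $\varepsilon$, with $U$ and $V$ as in Corollary~\ref{cor:online}. In Cases 1 and 2, the FedSUM entries omit logarithmic factors and our entries are expected stopping times.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
\bf Pattern&\bf Earlier Bound&\bf FedSUM-P\\ \hline
Arbitrary&$\tau_{\max}U+(1+\tau_{\avg})V$ (FedSUM)&$(1+\bar\tau)(U+V)$\\
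Cases 1, 3&$\frac NS(U+V)$ (FedSUM)&$\frac NS(U+V)$\\
Case 2&$\max_i\delta_i^{-1}\,(U+V)$ (FedSUM)&$\frac1N\sum_i\delta_i^{-1}\,(U+V)$\\
Case 4&$P_{\max}L\Delta_f/\varepsilon+\bar PV$ (Malenia, Ringleader)&$P_{\max}+\bar PL\Delta_f/\varepsilon+\bar PV$\\ \hline
\end{tabular}
\end{table}

For the lower bound we allow any \textbf{randomized federated algorithm}. In round $t$, each $i\in\cS_t$ makes $K$ successive queries. Each query point may be any measurable function of a shared random seed, all answers received by all clients in earlier rounds, and the client's own earlier answers in round $t$. The output may depend on the seed and all answers. The algorithm may know all problem constants and the whole sequence. Define
\[
\risk=\sup_{p\ge1}\ \inf_{\text{algorithms}}\ \sup_{\text{instances on }\R^p}\E\norm{\nabla f(\hat x)}^2,
\]
where the sequence $\{\cS_t\}_{t=0}^{T-1}$ is fixed, and the instances $(f_i,g_i)_{i\in\cN}$ satisfy Assumptions~\ref{a:smooth}, \ref{a:var} and \eqref{eq:init} with $x^{(0)}=0$.

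\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for all $N\ge2$, all $T\ge1$ and every participation sequence.
\begin{enumerate}
\item[(i)] If $0<\varepsilon\le F_0$ and $T_\varepsilon>T$, then $\risk\ge c\,\varepsilon/\ln N$. Consequently, $\varepsilon_\star=\sup\{\varepsilon\in(0,F_0]:T_\varepsilon>T\}$ satisfies
\[
\frac{c\,\varepsilon_\star}{\ln N}\le\risk\le12\,\varepsilon_\star .
\]
\item[(ii)] If $|\cS_t|\le S$ for all $t$, where $S\ge1$, then
\[
\risk\ge c\min\left\{L\Delta_f,\ F_0,\ \sqrt{\frac{L\sigma^2\Delta_f}{SKT}}+\frac{NL\Delta_f}{ST}\right\}.
\]
\end{enumerate}
\end{theorem}

Thus, as long as FedSUM-P has not stopped, no algorithm can guarantee an error below $c\,\varepsilon/\ln N$. In Case 3 with $F_0$ of order $L\Delta_f$, part (ii) shows that \eqref{eq:rate} is optimal up to a constant whenever it is below the trivial bound $2L\Delta_f$.

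\begin{remark}
The hard instance depends on the sequence. If the instance is fixed before a random sequence is drawn, the randomness can help. In Case 1, SCAFFOLD \citep{scaffold} has $(N/S)^{2/3}$ in place of $N/S$ in the noiseless term. We claim no improvement over such results.
\end{remark}

\section{Conclusion}

When every client objective is smooth, the convergence rate of FL is controlled by the mean delay, and the worst-client delays in earlier bounds can be dropped. The participation clock provides both an online step-size rule and the minimax error of each participation sequence up to a factor $\cO(\log N)$. Closing this remaining factor for general sequences is open.

\newpage
\appendix

Appendix~\ref{app:pre} establishes the properties of the clock. Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}, Appendix~\ref{app:cases} proves Corollary~\ref{cor:online}, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

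\section{Notations and Preliminary Results}\label{app:pre}

For $0\le s\le t$, let $n_i(s,t)$ be the number of rounds among $s,\dots,t-1$ in which client $i$ is active. The function $\phi$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$, and $0\le\phi(c)\le\min\{c,B\}$. From \eqref{eq:rec} and \eqref{eq:r},
\begin{equation}\label{eq:mean}
0\le r_t\le1,\qquad \frac1N\sum_ic_{i,t+1}\ge1,\quad\text{with equality if }r_t>0 .
\end{equation}
We use the one-sided maximal inequality in the following form.

\begin{lemma}[\citealp{hl}]\label{lem:hl}
Let $u\in L^2(0,R)$ be nonnegative, and let $u^*(z)=\sup_{0\le a<z}\frac1{z-a}\int_a^zu$. Then $\int_0^R(u^*)^2\le4\int_0^Ru^2$.
\end{lemma}

Lemma~\ref{lem:window} bounds a score in terms of recent participation.

\begin{lemma}\label{lem:window}
Run \eqref{eq:rec} with arbitrary increments $r_t\ge0$. Then $c_{i,t}\le D+\rho_t$. Moreover, if $n_i(s,t)\ge1$, then
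\[
c_{i,t}\le\rho_t-\rho_s+\frac{B}{n_i(s,t)} .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\phi(c)\le c$. For the second, use induction on $t$ and write $n=n_i(s,t)$. If $i\notin\cS_{t-1}$, both sides increase by $r_{t-1}$ between times $t-1$ and $t$. If $i\in\cS_{t-1}$ and $n=1$, use $\phi\le B$. If $i\in\cS_{t-1}$ and $n\ge2$, then
\[
\phi(c_{i,t-1})\le\rho_{t-1}-\rho_s+\phi\Big(\frac B{n-1}\Big)=\rho_{t-1}-\rho_s+\frac Bn,
\]
and adding $r_{t-1}$ gives the claim.
\end{proof}

Lemma~\ref{lem:greedy} shows that the online rule \eqref{eq:r} is at least as fast as any rule that respects the same constraint, even one chosen in hindsight.

\begin{lemma}\label{lem:greedy}
Let $\tilde c_{i,t}$ and $\tilde\rho_t$ be generated by \eqref{eq:rec} with increments $\tilde r_t\ge0$. If $\frac1N\sum_i\tilde c_{i,t+1}\le1$ whenever $\tilde r_t>0$, then $\tilde\rho_T\le\rho_T$.
\end{lemma}

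\begin{proof}
Let $m_{i,t}=\rho_t-c_{i,t}$ and $\tilde m_{i,t}=\tilde\rho_t-\tilde c_{i,t}$. We show by induction that $\tilde\rho_t\le\rho_t$ and $\tilde m_{i,t}\le m_{i,t}$ for all $i$. Equality holds at $t=0$. If $i\notin\cS_t$, then $m_{i,t+1}=m_{i,t}$. Otherwise $m_{i,t+1}=\rho_t-\phi(\rho_t-m_{i,t})$, which is nondecreasing in both $\rho_t$ and $m_{i,t}$. The same formulas hold with tildes, so $\tilde m_{i,t+1}\le m_{i,t+1}$. By the hypothesis,
\[
\tilde\rho_{t+1}\le\max\Big\{\tilde\rho_t,\ 1+\frac1N\sum_i\tilde m_{i,t+1}\Big\}\le\max\Big\{\rho_t,\ 1+\frac1N\sum_im_{i,t+1}\Big\}=\rho_{t+1}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:delay} relates the clock to the mean delay.

\begin{lemma}\label{lem:delay}
Let $D_0=0$ if every client is active in some round $t\le T/2-1$, and let $D_0=D$ otherwise. If $D_0+2B\le\frac{T}{32(1+\bar\tau)}$, then
\[
\rho_T\ge\frac{T}{64(1+4B)(1+\bar\tau)} .
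\]
\end{lemma}

\begin{proof}
Let $n=\lfloor4B\rfloor+1$ and $\eta=1/(16n(1+\bar\tau))$. Let $\hat c_{i,t}$ be generated by \eqref{eq:rec} with the constant increment $\eta$.

Fix a client $i$ with active rounds $t_1<\dots<t_q$ in $\{0,\dots,T-1\}$. Put $t_0=0$ and $t_{q+1}=T$. Define the gaps $G_k=t_{k+1}-t_k$ for $0\le k\le q$, with $G_k=0$ for $k<0$, and let $Q_i=\sum_kG_k^2$. For $t_k\le t<t_{k+1}$ we have $1+t-a_{i,t}\ge1+t-t_k$. Summing over $t$ and $i$ gives
\begin{equation}\label{eq:Q}
\frac1N\sum_iQ_i\le2T(1+\bar\tau).
\end{equation}
Call $t\in\{0,\dots,T-1\}$ late if $t+1\ge T/2$. At least $T/2$ rounds are late. For a late round with $t_k\le t<t_{k+1}$, Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:three}
\hat c_{i,t+1}\le\frac14+\frac{D_0+2B}{k+1}+\eta\sum_{j=0}^{n-1}G_{k-j}.
\end{equation}
Indeed, if $k\ge n$, take $s=t_{k-n+1}$ and use $B/n\le1/4$. If $1\le k<n$, take $s=t_1$ and use $B/k\le2B/(k+1)$. If $k=0$, then $D_0=D$ and $\hat c_{i,t+1}\le D+\eta G_0$.

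For the second term of \eqref{eq:three}, Cauchy--Schwarz gives $T^2/4\le(G_0+\dots+G_k)^2\le(k+1)Q_i$. By \eqref{eq:Q}, its average over clients is at most $8(D_0+2B)(1+\bar\tau)/T\le1/4$.

The sum of the third term over all $t$ is $\eta\sum_{j=0}^{n-1}\sum_kG_kG_{k-j}\le\eta nQ_i$. By \eqref{eq:Q}, this is at most $T/8$ on average over clients. Hence the client average of the third term exceeds $1/2$ in at most $T/4$ rounds.

It follows that $\cT=\{t<T:\frac1N\sum_i\hat c_{i,t+1}\le1\}$ has at least $T/4$ elements. Take $\tilde r_t=\eta\one\{t\in\cT\}$. Since $\phi$ is nondecreasing, $\tilde c_{i,t}\le\hat c_{i,t}$, so Lemma~\ref{lem:greedy} applies and gives $\rho_T\ge\eta T/4$. Finally, $n\le1+4B$.
\end{proof}

\section{Convergence Analysis for FedSUM-P}\label{app:upper}

The server direction is $y^{(t)}=\frac1N\sum_ih_i^{(t+1)}$. We first describe the weights in each estimate.

\begin{lemma}\label{lem:weights}
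There are nonnegative weights $\pi_i^{(t)}$ and $w_{i,s}^{(t)}$, determined by $B$, $D$ and the participation sequence, such that $\pi_i^{(t)}+\sum_sw_{i,s}^{(t)}=1$, $h_i^{(t+1)}=\sum_sw_{i,s}^{(t)}g_i^{(s)}$, and
\begin{align}
\pi_i^{(t)}(D+\rho_{t+1})+\sum_sw_{i,s}^{(t)}(\rho_{t+1}-\rho_s)&=c_{i,t+1},\label{eq:age}\\
D\big(\pi_i^{(t)}\big)^2+B\sum_s\big(w_{i,s}^{(t)}\big)^2&\le c_{i,t+1}.\label{eq:var}
\end{align}
The sums run over the rounds $s\le t$ with $i\in\cS_s$.
\end{lemma}

\begin{proof}
For $t=-1$, take $\pi_i^{(-1)}=1$. If $i\notin\cS_t$, keep the weights. Then both sides of \eqref{eq:age} and the right side of \eqref{eq:var} increase by $r_t$.

If $i\in\cS_t$, multiply the old weights by $1-\beta_i$ and put $w_{i,t}^{(t)}=\beta_i$. The left side of \eqref{eq:age} becomes $(1-\beta_i)c_{i,t}+r_t=\phi(c_{i,t})+r_t=c_{i,t+1}$. The left side of \eqref{eq:var} is at most $(1-\beta_i)^2c_{i,t}+B\beta_i^2=\phi(c_{i,t})\le c_{i,t+1}$.
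\end{proof}

Accordingly, $y^{(t)}-\nabla f(x^{(t)})=e^{(t)}+d^{(t)}$, where
\begin{align*}
e^{(t)}&=\frac1N\sum_i\Big[\sum_sw_{i,s}^{(t)}\big(g_i^{(s)}-\nabla f_i(x^{(s)})\big)-\pi_i^{(t)}\nabla f_i(x^{(0)})\Big],\\
d^{(t)}&=\frac1N\sum_i\Big[\sum_sw_{i,s}^{(t)}\big(\nabla f_i(x^{(s)})-\nabla f_i(x^{(t)})\big)+\pi_i^{(t)}\big(\nabla f_i(x^{(0)})-\nabla f_i(x^{(t)})\big)\Big].
\end{align*}

\begin{lemma}\label{lem:noise}
If $\sigma^2\le NKB\varepsilon$, $F_0\le D\varepsilon$ and $r_t>0$, then $\E\|e^{(t)}\|^2\le\varepsilon$.
\end{lemma}

\begin{proof}
The vectors $g_i^{(s)}-\nabla f_i(x^{(s)})$ are martingale differences with second moments at most $\sigma^2/K$, and the weights are deterministic. Using Cauchy--Schwarz for the initial gradients,
\[
\E\|e^{(t)}\|^2\le\frac{\sigma^2}{N^2K}\sum_{i,s}\big(w_{i,s}^{(t)}\big)^2+\frac{F_0}N\sum_i\big(\pi_i^{(t)}\big)^2\le\frac\varepsilon N\sum_ic_{i,t+1}=\varepsilon,
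\]
where the last two steps use \eqref{eq:var} and \eqref{eq:mean}.
\end{proof}

Lemma~\ref{lem:drift} is the step that removes the maximal delay.

\begin{lemma}\label{lem:drift}
On every sample path, $\sum_{t<T}r_t\|d^{(t)}\|^2\le\frac14\sum_{t<T}r_t\|y^{(t)}\|^2$.
\end{lemma}

\begin{proof}
Define $u(z)=\|y^{(t)}\|$ for $z\in[\rho_t,\rho_{t+1})$. Fix $t$ with $r_t>0$ and $z\in(\rho_t,\rho_{t+1})$. For $0\le s\le t$,
\[
\|x^{(t)}-x^{(s)}\|\le\frac1{4L}\int_{\rho_s}^{z}u\le\frac{\rho_{t+1}-\rho_s}{4L}\,u^*(z).
\]
Assumption~\ref{a:smooth}, \eqref{eq:age} and \eqref{eq:mean} then give
\[
\|d^{(t)}\|\le\frac{u^*(z)}4\cdot\frac1N\sum_ic_{i,t+1}=\frac{u^*(z)}4 .
\]
Square this, integrate over $z$ and sum over $t$. By Lemma~\ref{lem:hl}, the result is at most $\frac14\int_0^{\rho_T}u^2=\frac14\sum_{t<T}r_t\|y^{(t)}\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\gamma_t=r_t/(4L)$. Since $f$ is $L$-smooth,
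\[
f(x^{(t+1)})\le f(x^{(t)})-\frac{\gamma_t}2\|\nabla f(x^{(t)})\|^2-\frac{\gamma_t}2(1-L\gamma_t)\|y^{(t)}\|^2+\frac{\gamma_t}2\|e^{(t)}+d^{(t)}\|^2 .
\]
Multiply by $8L$, use $L\gamma_t\le1/4$, and sum over $t<T$:
\[
\sum_tr_t\|\nabla f(x^{(t)})\|^2\le8L\Delta_f+2\sum_tr_t\|e^{(t)}\|^2+2\sum_tr_t\|d^{(t)}\|^2-\frac34\sum_tr_t\|y^{(t)}\|^2 .
\]
The last two terms have a nonpositive sum by Lemma~\ref{lem:drift}. By Lemma~\ref{lem:noise}, the expectation of the left side is therefore at most $8L\Delta_f+2\varepsilon\rho_T$. The output selects index $t$ with probability $(r_t+\one\{t=0\})/(1+\rho_T)$, and $\|\nabla f(x^{(0)})\|^2\le2L\Delta_f$ by smoothness. This proves \eqref{eq:clockrate}.

Now take $B$ and $D$ as in \eqref{eq:rate}. Then $1+\rho_T\ge D/(1+4B)$. This follows from Lemma~\ref{lem:delay} if $2B\le D$, and otherwise the right side is below one. Put $X=L\sigma^2\Delta_f/(NKD)$. The value $\varepsilon=\sqrt{20X}+F_0/D$ is admissible in \eqref{eq:clockrate}, so
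\[
\E\norm{\nabla f(\hat x)}^2\le\frac{10L\Delta_f(1+4B)}D+2\varepsilon=2\sqrt{80X}+\frac{10L\Delta_f+2F_0}{D}.
\]
Substituting $D$ and using $16\sqrt{80}<144$ gives \eqref{eq:rate}.
\end{proof}

\section{Client Participation Patterns}\label{app:cases}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
Write $W=64U+256V=64D+64(1+4B)L\Delta_f/\varepsilon$.

(i) Let $T\ge(1+\bar\tau)W$. Since $\varepsilon\le L\Delta_f$, we have $\frac{T}{32(1+\bar\tau)}\ge D+2B$. Lemma~\ref{lem:delay} gives $\rho_T\ge L\Delta_f/\varepsilon$.

(ii) For every integer $k\ge0$, $\Prob(1+t-a_{i,t}>k)\le(1-\delta_i)^k$. Hence $\E(1+t-a_{i,t})^2\le2/\delta_i^2$. With $\mu=\frac1N\sum_i\delta_i^{-1}$, Minkowski's inequality gives $\E(1+\bar\tau)^2\le2\mu^2$ for every horizon $T\ge1$. By (i) and Markov's inequality, $\Prob(T_\varepsilon>T)\le2\mu^2W^2/T^2$. Therefore
\[
\E T_\varepsilon\le1+\int_0^\infty\min\{1,2\mu^2W^2/s^2\}\,ds=1+2\sqrt2\,\mu W .
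\]

(iii) Let $T$ be the stated bound. Since $T\ge2P_{\max}$, we have $D_0=0$ in Lemma~\ref{lem:delay}. Since $1+\bar\tau\le\bar P$, we have $T\ge64(1+\bar\tau)(1+4B)L\Delta_f/\varepsilon$. The lemma applies and gives $\rho_T\ge L\Delta_f/\varepsilon$.

(iv) Let $\{s,\dots,t-1\}$ be complete. By \eqref{eq:mean} and Lemma~\ref{lem:window},
\[
1\le\frac1N\sum_ic_{i,t}\le\rho_t-\rho_s+\frac1N\sum_i\frac B{n_i}\le\rho_t-\rho_s+\frac12 .
\]
Each complete interval thus advances the clock by at least $1/2$.
\end{proof}

\section{Lower Bound Analysis}\label{app:lower}

We show that a slow clock yields a partition of the rounds into stages, in each of which some group of clients is rarely active. We then give the next link of a chain function to that group. Throughout, $N\ge2$.

\subsection{From the Clock to a Cover}

\begin{definition}
A $(B',D',R')$-cover is a partition of $\{0,\dots,T\}$ into consecutive nonempty blocks $\{b_j,\dots,e_j\}$, $j=1,\dots,J$, together with sets $\cA_j\subseteq\cN$, $1\le|\cA_j|\le N/2$, such that the numbers $\lambda_j=N/|\cA_j|$ satisfy
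\[
\lambda_j\,n_i(b_j,e_j)\le B'\ \text{ for all $j$ and }i\in\cA_j,\qquad\lambda_1\le D',\qquad\sum_{j\ge2}\lambda_j\le R'.
\]
\end{definition}

Round $e_j$ is not counted in $n_i(b_j,e_j)$.

\begin{lemma}\label{lem:cover}
Let $D\ge1$ and $H=6\sum_{a=1}^N1/a$. Every sequence has an $(HB,HD,H\rho_T)$-cover.
\end{lemma}

\begin{proof}
We construct the blocks backwards, starting from $e=T$. Given $e$, the scores $c_{i,e}$ have mean at least one, by \eqref{eq:mean} if $e\ge1$ and by $D\ge1$ if $e=0$. So the $\lfloor N/2\rfloor$ largest scores sum to at least $\lfloor N/2\rfloor\ge N/3$. For some $a\le N/2$, the $a$-th largest score is therefore at least $2N/(aH)$, since otherwise this sum would be below $N/3$.

Let $\cA$ consist of $a$ clients with the largest scores, and let $\lambda=N/a$. Then $c_{i,e}\ge2\lambda/H$ for $i\in\cA$. Let $b$ be the smallest index in $\{0,\dots,e\}$ with $\rho_e-\rho_b\le\lambda/H$. Lemma~\ref{lem:window} gives $\lambda\,n_i(b,e)\le HB$ for $i\in\cA$. Take $\{b,\dots,e\}$ as a block, with the set $\cA$.

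If $b=0$, then $2\lambda/H\le D+\rho_e\le D+\lambda/H$, so $\lambda\le HD$, and we stop. If $b\ge1$, then $\lambda<H(\rho_e-\rho_{b-1})$ by minimality, and we continue with $b-1$ in place of $e$. These last inequalities telescope to $\sum_{j\ge2}\lambda_j\le H\rho_T$.
\end{proof}

\subsection{The Hard Instance}

Fix a $(B',D',R')$-cover. The chain has $n=2J$ links. Link $2j-1$ is owned by $O_{2j-1}=\cA_j$, and link $2j$ by $O_{2j}=\cN\setminus\cA_j$. Put
\[
\mu_k=N/|O_k|,\qquad u_{i,k}=\mu_k\one\{i\in O_k\},\qquad\text{so that }\ \frac1N\sum_iu_{i,k}=1 .
\]
Define the lengths $\ell_n=\mu_n$, $\ell_k=\max\{\mu_k,\ell_{k+1}/2\}$ for $2\le k<n$, and $\ell_1=\ell_2$. Since $\mu_{2j}\le2\le\lambda_j$, we have $\sum_{k\ge2}\ell_k\le2\sum_{k\ge2}\mu_k\le4(1+R')$. Thus all lengths are at least one, and
\begin{equation}\label{eq:lengths}
\sum_{k=1}^n\ell_k\le8(1+R'),\qquad u_{i,k}\le\ell_k\le2\ell_{k-1}\quad(k\ge2).
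\end{equation}

Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\Phi(z)=\pi/2+\arctan z$ and $\Lambda(z)=\int_0^z(1-\Psi(s-1))\,ds$. Then $\Lambda$ is nondecreasing, $\Lambda\le2$, and $\Lambda(z)=z$ for $z\le1$.

Let $v_1,\dots,v_n\in\R^d$. For $x=(x_1,\dots,x_n)\in(\R^d)^n$, define
\[
z_k=\frac1{\ell_k}\Big(\ip{v_k}{x_k}-\frac12\sqrt{\ell_k^2+\norm{x_k}^2}\Big),\qquad\omega_k=\frac{x_k}{\sqrt{\ell_k^2+\norm{x_k}^2}},
\]
and
\[
\hat f_i(x)=\frac1{40}\sum_{k=1}^n\sqrt{\ell_k^2+\norm{x_k}^2}-\ell_1\Lambda(z_1)+(1-u_{i,1})\ip{v_1}{x_1}-\sum_{k=2}^nu_{i,k}\ell_k\Psi(z_{k-1})\Phi(z_k).
\]
Let $\hat f=\frac1N\sum_i\hat f_i$, which is given by the same formula with every $u_{i,k}$ replaced by $1$. Writing $\nabla_k$ for the gradient in the block $x_k$, we have $\nabla_kz_k=(v_k-\omega_k/2)/\ell_k$, and hence
\begin{equation}\label{eq:grad}
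\nabla_k\hat f_i=\Big(\frac1{40}+\frac{\alpha_{i,k}}2\Big)\omega_k-\theta_{i,k}v_k,\qquad\theta_{i,k}=\alpha_{i,k}+(u_{i,1}-1)\one\{k=1\},
\end{equation}
where
\[
\alpha_{i,k}=u_{i,k}\Psi(z_{k-1})\Phi'(z_k)+u_{i,k+1}\frac{\ell_{k+1}}{\ell_k}\Psi'(z_k)\Phi(z_{k+1}).
\]
For $k=1$ the first summand is replaced by $\Lambda'(z_1)$, and for $k=n$ the second is absent. Both summands are nonnegative. In particular,
\begin{equation}\label{eq:theta}
z_k\le0\quad\Longrightarrow\quad\theta_{i,k}=\begin{cases}u_{i,1},&k=1,\\u_{i,k}\Psi(z_{k-1})\Phi'(z_k),&k\ge2,\end{cases}\qquad\text{so }0\le\theta_{i,k}\le\mu_k .
\end{equation}

We next define the stochastic gradients. Let $k(x)$ be the smallest $k\in\{1,\dots,n+1\}$ such that $z_l\le0$ for all $k\le l\le n$. A sample $\xi=(\xi_1,\dots,\xi_n)$ consists of independent $\mathsf N(0,I_d/d)$ vectors. With $\nu_k=5\sqrt{NKB'}/\mu_k$, block $k$ of $\hat g_i(x;\xi)$ is
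\begin{equation}\label{eq:oracle}
\Big(\frac1{40}+\frac{\alpha_{i,k}}2\Big)\omega_k-\theta_{i,k}\big[v_k+\nu_k\xi_k\one\{k=k(x)\}\big].
\end{equation}

\begin{lemma}\label{lem:instance}
Suppose $3/4\le\norm{v_k}\le3/2$ for all $k$. Then:
\begin{enumerate}
\item[(a)] each $\nabla\hat f_i$ is $L_0$-Lipschitz, for a universal constant $L_0$;
\item[(b)] $\hat f(0)-\inf\hat f\le26(1+R')$ and $\frac1N\sum_i\|\nabla\hat f_i(0)\|^2\le3D'$;
\item[(c)] $\hat g_i$ is unbiased, with variance at most $25NKB'$;
\item[(d)] $\|\nabla\hat f(x)\|\ge1/100$ whenever $z_n\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\norm{\nabla z_k}\le2/\ell_k$ and $\norm{\nabla^2z_k}\le1/(2\ell_k^2)$. The functions $\Psi$ and $\Phi$ and their first two derivatives are bounded. Since $\ell_{k-1}\ge\ell_k/2$, the Hessian of $\Psi(z_{k-1})\Phi(z_k)$ has norm $\cO(\ell_k^{-2})$. Its coefficient $u_{i,k}\ell_k$ is at most $\ell_k^2$ by \eqref{eq:lengths}. Terms with even $k$ depend on disjoint blocks, and so do terms with odd $k$. Hence the last sum in $\hat f_i$ has Hessian of norm $\cO(1)$. The first sum has Hessian of norm at most $1/40$, the term $\ell_1\Lambda(z_1)$ has Hessian of norm $\cO(1/\ell_1)$, and the remaining term is linear.

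(b) At $x=0$, every $z_k$ equals $-1/2$ and the first sum in $\hat f$ is minimal. So the gap is at most $\frac52\ell_1+\pi\sum_{k\ge2}\ell_k\le8\pi(1+R')$. By \eqref{eq:grad} and \eqref{eq:theta}, $\nabla\hat f_i(0)=(-u_{i,1}v_1,0,\dots,0)$. Finally, $\frac1N\sum_iu_{i,1}^2=\lambda_1\le D'$.

(c) Only block $k(x)$ is noisy, and \eqref{eq:theta} applies to it.

(d) Let $k$ be the first index with $z_k<1$, and let $\alpha=\frac1N\sum_i\alpha_{i,k}$. Then $\alpha\ge1/(1+z_k^2)$ and
\[
\nabla_k\hat f=\frac{\omega_k}{40}-\alpha\Big(v_k-\frac{\omega_k}2\Big).
\]
If $\alpha\ge1/5$, this has norm at least $\alpha/4-1/40\ge1/40$. Otherwise $z_k^2>4$, so $z_k<-2$. In that case
\[
\ip{v_k-\omega_k/2}{x_k}=\ell_kz_k+\frac{\ell_k^2}{2\sqrt{\ell_k^2+\norm{x_k}^2}}<0,
\]
and hence $\ip{\nabla_k\hat f}{x_k}\ge\norm{\omega_k}\norm{x_k}/40$. Moreover, $2\ell_k<\ell_k|z_k|\le2\norm{x_k}+\ell_k/2$. Thus $\norm{x_k}>3\ell_k/4$ and $\norm{\omega_k}>3/5$, which gives $\|\nabla_k\hat f\|\ge3/200$.
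\end{proof}

\subsection{Progress of an Arbitrary Algorithm}

\begin{lemma}\label{lem:hide}
There is a dimension $d$ with the following property. For every randomized federated algorithm, there are vectors $v_k$ with $3/4\le\norm{v_k}\le3/2$ such that, under \eqref{eq:oracle}, the output satisfies $z_n\le0$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Draw $v_1,\dots,v_n$ independently from $\mathsf N(0,I_d/d)$.

\textbf{Step 1: Ordering the queries.} List the queries by round, and within a round client by client. In round $e_j$, $j<J$, list the clients outside $\cA_j$ first. Append the output as a final, unanswered query. This gives points $x^1,\dots,x^M$, where $M\le NKT+1$, and each point depends only on the seed and on earlier answers. Let $\xi^q$ be the sample of query $q$.

Split the list into $n$ consecutive, possibly empty, segments. Segment $2j-1$ contains the queries of rounds $b_j,\dots,e_j-1$ and, if $j<J$, those made in round $e_j$ by clients outside $\cA_j$. For $j<J$, segment $2j$ contains the queries made in round $e_j$ by clients in $\cA_j$. Segment $2J$ is the output.

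Let $I_k$ be the set of queries in segment $k$ made by clients in $O_k$. This set is deterministic. It is empty for even $k$, and for $k=2j-1$,
\begin{equation}\label{eq:count}
|I_k|\le K|\cA_j|B'/\lambda_j=\nu_k^2/25 .
\end{equation}
Call a query in segment $l$ \emph{good} if $z_k\le0$ at its point for all $k\ge l$. We will show that all queries are good with high probability.

\textbf{Step 2: What the noisy answers reveal.} Fix $k$. Let $\cG_k$ be the $\sigma$-algebra generated by the seed, all $v_l$ with $l\ne k$, all $\xi_l^q$ with $l\ne k$, and the vectors $Y^q=v_k+\nu_k\xi_k^q$ for $q\in I_k$. Put
\[
\bar v_k=\frac1{|I_k|+\nu_k^2}\sum_{q\in I_k}Y^q,\qquad v_k'=v_k-\bar v_k,
\]
with $\bar v_k=0$ if $I_k$ is empty. By Gaussian conditioning, $v_k'$ is independent of $\cG_k$, and is a centered isotropic Gaussian vector with coordinate variance at most $1/d$. If $I_k$ is nonempty, $\bar v_k$ is a centered isotropic Gaussian vector with coordinate variance $|I_k|/((|I_k|+\nu_k^2)d)$. By \eqref{eq:count}, this is at most $1/(25d)$. In either case, $\Prob(\norm{\bar v_k}>1/4)\to0$ as $d\to\infty$.

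\textbf{Step 3: An auxiliary run.} Run the algorithm on segments $1,\dots,k$ with the same randomness and one change. In block $k$ of the answer to query $q$, replace the square bracket in \eqref{eq:oracle} by $Y^q$ if $q\in I_k$, and by $0$ otherwise. Denote the query points of this run by $\tilde x^q$. Given $\cG_k$ and $\tilde x^q$, the answer depends on $v_k'$ only through the scalar $\ip{v_k'}{\tilde x_k^q}$.

Assume $d\ge M$. By Gram--Schmidt, choose orthonormal vectors $o_1,o_2,\dots$ such that $o_q$ is a measurable function of $\tilde x^1,\dots,\tilde x^q$ and $\tilde x_k^q\in\operatorname{span}(o_1,\dots,o_q)$. If $\tilde x_k^q$ already lies in the previous span, use the first coordinate vector outside that span to produce $o_q$. By induction, $\tilde x^q$ and $o_q$ are determined by $\cG_k$ and $\ip{v_k'}{o_1},\dots,\ip{v_k'}{o_{q-1}}$. Conditionally on these, the component of $v_k'$ orthogonal to $o_1,\dots,o_{q-1}$ is still a centered isotropic Gaussian vector in that orthogonal complement, with the same coordinate variance. Thus $\E\ip{v_k'}{o_q}^2\le1/d$. If $\Pi_k$ denotes the projection onto the span of all the $o_q$, then
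\[
\Prob(\norm{\Pi_kv_k'}>1/4)\le16M/d .
\]
On the event $E_k=\{\norm{\bar v_k}\le1/4,\ \norm{\Pi_kv_k'}\le1/4\}$, every point of the auxiliary run satisfies $\ip{v_k}{\tilde x_k^q}\le\norm{\tilde x_k^q}/2$, and therefore $z_k\le0$.

\textbf{Step 4: Coupling.} The change in Step 3 does not alter the answer to a good query $q$ of client $i$ in a segment $l\le k$. This is clear if $\theta_{i,k}=0$. Otherwise, since $z_k\le0$, \eqref{eq:theta} shows that $i\in O_k$ and that either $k=1$ or $z_{k-1}>0$. Goodness then forces $l=k$ and $k(x^q)=k$. So $q\in I_k$, and the square bracket equals $Y^q$.

Suppose the true run has a first query $q$ that is not good. Then $q$ lies in a segment $l$ and has $z_k>0$ for some $k\ge l$. All earlier queries are good, so the auxiliary run for this $k$ has $\tilde x^q=x^q$. Hence $E_k$ fails.

Thus, on $\bigcap_kE_k$, all queries are good and the output has $z_n\le0$. The probability of this event tends to one as $d\to\infty$, uniformly over algorithms. So does the probability that all $\norm{v_k}$ lie in $[3/4,3/2]$. Choose $d$ so that both hold together with probability at least $1/2$. Averaging over $(v_1,\dots,v_n)$ gives a fixed choice with the required properties.
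\end{proof}

\begin{lemma}\label{lem:scale}
If the sequence has a $(B',D',R')$-cover, then, for a universal constant $c_0>0$,
\[
\risk\ge c_0\min\Big\{\frac{L\Delta_f}{1+R'},\ \frac{\sigma^2}{NKB'},\ \frac{F_0}{D'}\Big\},
\]
where the middle entry is omitted if $B'=0$.
\end{lemma}

\begin{proof}
With the same convention, let
\[
\gamma^2=\min\Big\{\frac{L\Delta_f}{26L_0(1+R')},\ \frac{\sigma^2}{25NKB'},\ \frac{F_0}{3D'}\Big\}.
\]
We may assume $\gamma>0$. Put $a=L/(L_0\gamma)$, $f_i(x)=(\gamma/a)\hat f_i(ax)$ and $g_i(x;\xi)=\gamma\hat g_i(ax;\xi)$. By Lemma~\ref{lem:instance}(a)--(c), this instance satisfies Assumptions~\ref{a:smooth}, \ref{a:var} and \eqref{eq:init}. Rescaling the queries and answers turns any algorithm for it into an algorithm for \eqref{eq:oracle}. By Lemmas~\ref{lem:hide} and~\ref{lem:instance}(d), some choice of the vectors $v_k$ gives $\E\norm{\nabla f(\hat x)}^2\ge\gamma^2/(2\cdot10^4)$.
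\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $B$ and $D$ as in \eqref{eq:tuning}. Then $D\ge1$, and $T_\varepsilon>T$ means that $\varepsilon(1+\rho_T)<L\Delta_f$. For the cover of Lemma~\ref{lem:cover}, every entry of the minimum in Lemma~\ref{lem:scale} is at least $\varepsilon/H$. Since $H\le15\ln N$, the first claim follows.

The set defining $\varepsilon_\star$ is nonempty because $\rho_T\le T$. Taking the supremum over it gives the lower bound on $\risk$. If $\varepsilon_\star=F_0$, returning $x^{(0)}$ has error at most $F_0=\varepsilon_\star$. Otherwise, every $\varepsilon\in(\varepsilon_\star,F_0]$ has $T_\varepsilon\le T$, so $\risk\le12\varepsilon$ by \eqref{eq:clockrate}. Letting $\varepsilon$ decrease to $\varepsilon_\star$ gives the upper bound.

(ii) For a real number $w>0$, cut $\{0,\dots,T\}$ into blocks of $\lfloor w\rfloor+1$ integers, the last possibly shorter. Then $J-1\le T/w$ and $\sum_in_i(b_j,e_j)\le wS$. Let $\cA_j$ consist of the $\lfloor N/2\rfloor$ clients with the smallest $n_i(b_j,e_j)$. Then $\lambda_j\le3$, and $n_i(b_j,e_j)\le2wS/N$ for $i\in\cA_j$. This is a $(6wS/N,3,3T/w)$-cover.

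For $w=N/(4S)$ these counts are zero, so we may take $B'=0$. Lemma~\ref{lem:scale} then gives a lower bound of order $\min\{L\Delta_f,F_0,NL\Delta_f/(ST)\}$. If $\sigma>0$, the choice $w=\sqrt{\sigma^2T/(SKL\Delta_f)}$ gives a lower bound of order $\min\{L\Delta_f,F_0,\sqrt{L\sigma^2\Delta_f/(SKT)}\}$. The larger of the two bounds proves the claim.
\end{proof}

\end{document}
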